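# Inference for Lévy-driven graph supOU processes with unknown memory: Graph recovery and the minimax rate for the network effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study graph supOU processes observed at a fixed sampling step when the graph, the mixing measure and the Lévy noise are all unknown. An undirected graph of bounded degree on $d$ nodes, with network effect $c$, can be recovered exactly from order $c^{-2}\log d$ observations. This order is optimal even when the mixing measure is known. Under long memory the result extends to directed graphs. We then determine the minimax rate for $c$. With Gaussian noise and autocovariances of order $h^{1-\alpha}$, it is $N^{-1/2}$ times $(\log N)^{1/2}$, $(\log N)^{1/2}\log\log N$ or $(\log N)^{\alpha-3/2}$, for $\alpha<2$, $\alpha=2$ and $\alpha>2$, respectively. Jumps cost at most a further power of $\log N$. For exponentially decaying autocovariances, in contrast, every estimator loses a power of $N$.

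*MSC classes:* 62M10, 62G20, 62C20, 62H22, 60G10, 60G57.

## 1 Introduction

Network time series models use a graph to describe many interacting series with few parameters. Examples include the network autoregressions of Zhu et al. (2017) and Knight et al. (2020), their fractionally integrated versions in Boetti et al. (2025), and the graph Ornstein–Uhlenbeck (OU) process of Courgeau and Veraart (2022).

Mehta and Veraart (2025) combined the last of these with the superpositions of OU processes (supOU processes) of Barndorff-Nielsen (2001) and Barndorff-Nielsen and Stelzer (2011). In their graph supOU process, a graph and a network effect $c$ govern the interactions, and a mixing measure governs the memory. Building on Curato and Stelzer (2019), they developed moment estimators for a known graph of fixed size and a parametric mixing measure. In their wind data, a long-memory Gamma law and a mixture of two exponentials both fit acceptably. This raises the question of what can be learned about the network without a model for the memory.

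Work on sparse continuous-time systems usually takes the memory as known. For OU processes, see Bento et al. (2010), Gaïffas and Matulewicz (2019) and Dexheimer and Jeszka (2026), who use continuous observations or a small sampling step. Marushkevych and Wallbrink (2026) treat continuously observed fractional OU processes with known Hurst index. Unknown functions of a graph matrix appear in graph signal processing, see Segarra et al. (2017) and Zhu et al. (2020), where the graph is inferred from the eigenvectors of the covariance of repeated signals. Leipus et al. (2006) estimate a mixing density nonparametrically from a scalar aggregated series. We know of no earlier rates for the network of a supOU process with an unspecified mixing measure.

This article makes two contributions. First, we give a polynomial-time procedure that recovers the graph from one trajectory of length $N\asymp c^{-2}\log d$, and we show that this length is necessary (Theorem 3.1). The memory may decay arbitrarily slowly, and the noise may have jumps and strong cross-sectional correlation. Second, we show that $c$ cannot be estimated at rate $\sqrt N$ when the memory is unknown, and we find the exact loss for Gaussian noise (Theorems 4.1 and 4.2). The loss occurs because a change in $c$ can be concealed, at all lags up to a multiple of $\log N$, by a very small change in the mixing measure. The information must come from longer lags, so long memory is the favourable case.

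Several tools are borrowed. We use the median of means (Nemirovsky and Yudin, 1983), the Dantzig selector (Candès and Tao, 2007) as applied to autoregressions by Han et al. (2015), and the classical argument for the univalence of Stieltjes transforms (Thale, 1956). Our lag weights imitate the alias-free Poisson sampling of Shapiro and Silverman (1960). The interpolation in the lower bound is in the spirit of the biorthogonal families of Fattorini and Russell (1971).

Section 2 sets out the model. Sections 3 and 4 present the results for the graph and for the network effect. Section 5 lists what remains open, and Appendix A contains the proofs.

## 2 Graph supOU processes with unknown memory

### 2.1 Notation

For vectors, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual norms. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum, $\|\cdot\|_2$ the spectral norm and $\|\cdot\|_F$ the Frobenius norm. The largest absolute entry is $\|\cdot\|_{\max}$.

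We fix $s\in\mathbb N$, $\bar c\in(0,1)$, $b:=1-\bar c$ and $M\ge12s/b$. Constants denoted by $C$, or implicit in $\lesssim$ and $\asymp$, may depend on these numbers and on the memory class. They never depend on $N$. They depend on $d$ and the graph only in Theorem 4.2 and its proof.

### 2.2 Definition and second-order structure

Let $A=(a_{ij})\in\{0,1\}^{d\times d}$ be an adjacency matrix with zero diagonal and in-degrees $n_i=\sum_ja_{ji}$. Put
$$P=(a_{ji}/n_i)_{i,j},\qquad B=I+cP .$$
Thus $B=-\mathbf K(c)$ in the notation of Mehta and Veraart (2025).

**Assumption 1.** We have $|c|\le\bar c$, all in-degrees lie between $1$ and $s$, and all out-degrees are at most $s$.

Then $P\mathbf 1=\mathbf 1$, $\|P\|_2\le\sqrt s$ and $\|e^{-uB}\|_\infty\le e^{-bu}$ for $u\ge0$.

Let $\Lambda$ be an $\mathbb R^d$-valued Lévy basis on $(0,\infty)\times\mathbb R$ with generating quadruple $(\gamma,\Sigma_0,\nu,\pi)$, where the mixing measure $\pi$ is finite and $0<\int\theta^{-1}\pi(d\theta)<\infty$. The graph supOU process is
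$$X_t=\int_0^\infty\!\!\int_{-\infty}^te^{-\theta B(t-u)}\Lambda(d\theta,du).$$
We observe $X_0,X_1,\dots,X_N$. Any other fixed step reduces to this case by rescaling $\theta$.

Multiplying $\pi$ by a constant and dividing $(\gamma,\Sigma_0,\nu)$ by it does not change $\Lambda$. We may therefore assume that $m(d\theta):=\theta^{-1}\pi(d\theta)$ is a probability measure. From now on we work with $m$, and $\pi$ denotes the usual constant. Set
$$\varphi(z)=\int e^{-\theta z}m(d\theta),\qquad S(x)=1+\int_0^x\varphi(y)\,dy,\qquad\Sigma=\Sigma_0+\int xx^\top\nu(dx).$$

**Assumption 2.** We have $\lambda_{\min}(\Sigma)\ge1/M$, $\max_i\Sigma_{ii}\le M$, and
$$\int|v^\top x|^p\nu(dx)\le p!\,M^p(v^\top\Sigma v)^{p/2}\quad\text{for all }v\in\mathbb R^d\text{ and integers }p\ge3 .$$

This permits pure-jump noise, and it permits common factors with $\lambda_{\max}(\Sigma)\asymp d$. By Theorems 3.1 and 3.11 of Barndorff-Nielsen and Stelzer (2011), $X$ is well defined and stationary, and
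$$\operatorname{cov}(X_h,X_0)=\varphi(hB)\Gamma\quad(h\ge0),\qquad\Gamma=\int_0^\infty e^{-uB}\Sigma e^{-uB^\top}du .\tag{1}$$
Since $\|e^{-uB^\top}v\|_2\ge e^{-u(1+\sqrt s)}\|v\|_2$, we have $\lambda_{\min}(\Gamma)\gtrsim1$.

### 2.3 Memory classes and two obstacles to identification

Let $\Phi$ be any nonincreasing function with $\Phi(x)\to0$ as $x\to\infty$. We consider three classes of measures $m$:
$$\begin{aligned}
\mathcal M(\Phi)&=\{m:\ \varphi\le\Phi,\ \varphi(1)\ge1/M\},\\
\mathcal M_\alpha&=\{m:\ M^{-1}\le(1+x)^{\alpha-1}\varphi(x)\le M\text{ for all }x\ge0\},\qquad\alpha>1,\\
\mathcal M_{\exp}&=\{m:\ m([1,\infty))=1,\ \varphi(1)\ge1/M\}.
\end{aligned}$$
The Gamma model of Mehta and Veraart (2025) corresponds to the Gamma$(\alpha-1,1)$ law $m_\alpha\in\mathcal M_\alpha$, for which $\varphi(x)=(1+x)^{1-\alpha}$.

**Example 2.1 (One eigenvalue is not enough).** The two-step estimator of Mehta and Veraart (2025) fits the eigenvalue $\varphi((1+c)h)$ of $\varphi(hB)$. This function of $h$ is unchanged if $c$ is altered and $\theta$ is rescaled accordingly. It therefore says nothing about $c$ when $m$ is unrestricted.

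**Example 2.2 (Aliasing).** Take a directed 3-cycle, $c>0$, centred Gaussian noise with $\Sigma=B+B^\top$, and let $m$ be the point mass at $\theta=2\pi/(\sqrt3c)$. Then $\Gamma=I$. The matrix $e^{-\theta B}$ is normal with real eigenvalues, hence symmetric. Reversing the cycle leaves the law of the observations unchanged.

## 3 Recovering the graph

### 3.1 A four-step procedure

The matrices $\varphi(hB)$ are in general dense, and the function $\varphi$ that must be inverted is unknown. We use the identity $\varphi(hB)\mathbf 1=\varphi((1+c)h)\mathbf 1$, which reveals $\varphi$ up to scale whatever the graph is. To avoid the slow convergence of sample moments under long memory, we use only increments.

The procedure has tuning constants $J,H\in\mathbb N$ and $C_1$. For $0\le h\le J$, equation (1) gives
$$D_h:=\operatorname{cov}(X_{t-H}-X_t,\ X_{t-H-h}-X_{t-2H-h})=\psi_h(B)\Gamma,$$
where $\psi_h(z)=\varphi(hz)-2\varphi((h+H)z)+\varphi((h+2H)z)$. For $\delta\in(0,1)$, put
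$$K=\lceil32\log(4(J+1)d^2/\delta)\rceil,\qquad n=\lfloor N/(3K)\rfloor,\qquad\mathcal B_i=\{3ni-n+1,\dots,3ni\}.$$

1. Write each entry of $D_h$ as $\operatorname{cov}(U,V)=\frac14\{\operatorname{var}(U+V)-\operatorname{var}(U-V)\}$. Estimate each variance by the median of the $K$ mean squares over $t\in\mathcal B_1,\dots,\mathcal B_K$. This gives $\hat D_h$.
2. For $1\le h\le J$, let each row of $\hat R_h$ have minimal $\ell^1$ norm subject to $\|\hat R_h\hat D_0-\hat D_h\|_{\max}\le C_1\sqrt{K/N}$. If this is infeasible, return any graph.
3. Let $y_h$ be the sum of the first row of $\hat R_h$, and set $\hat B=p_y(\hat R_1,\dots,\hat R_J)$. The polynomial $p_y$ is read from a finite table, constructed in Lemma A.3, that does not depend on $d$ or $N$. Factors in monomials are taken in a fixed order.
4. For $j\ne i$, set $\hat a_{ji}=1$ if and only if $|\hat B_{ij}|\ge\frac12\max_{l\ne i}|\hat B_{il}|$.

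Steps 2 and 3 require $Jd$ linear programmes and a bounded number of matrix products.

### 3.2 Main result

**Theorem 3.1 (Graph recovery).**

(i) *Suppose that Assumptions 1 and 2 hold, $c\ne0$ and $m\in\mathcal M(\Phi)$. Consider either of the following cases:*

- *(U) the graph is undirected;*
- *(D) the graph may be directed, and $\varphi(x)\ge M^{-1}(1+x)^{-1}$ for all $x\ge0$.*

*In each case the tuning constants, the table and a constant $C$ can be chosen, depending only on $(s,\bar c,M,\Phi)$, so that*
$$N\ge Cc^{-2}\log(d/\delta)\quad\Longrightarrow\quad\mathbb P(\hat A=A)\ge1-\delta .$$

(ii) *Let $d\ge10$ be even, and let $m$ and $0<|c|\le\bar c$ be arbitrary and known. If $1\le N\le C^{-1}c^{-2}\log d$, then every estimator of $A$ errs with probability at least $1/4$ for some perfect matching and some Gaussian basis satisfying Assumption 2.*

Case (D) covers $\mathcal M_\alpha$ for $1<\alpha\le2$. Long memory thus removes the aliasing of Example 2.2.

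## 4 Estimating the network effect

### 4.1 Matching two time scales

Let the graph be undirected and, for now, known. The eigenvalues of $P$ are real and sum to zero, so the smallest one, $a_*$, is negative. Let $v_1,v_2$ be left eigenvectors for the eigenvalues $1$ and $a_*$. The series $v_j^\top X_t$ has autocorrelation $\varphi(k_jh)$, where
$$k_1=1+c,\qquad k_2=1+ca_* .$$
The ratio $r=k_2/k_1$ lies in $\mathcal I:=[b/2,2/b]$, and $c=(1-r)/(r-a_*)$. We must therefore compare one unknown function on two different lattices.

With $Y^{(j)}_t=v_j^\top(X_t-X_{t-1})$, define the empirical variogram and its weighted averages by
$$\hat V_j(h)=\frac1{2N}\sum_{t,t'=1}^N(h-|t-t'|)_+Y^{(j)}_tY^{(j)}_{t'},\qquad\hat V_j[w,\tau]=\sum_{h\ge1}\tau w(\tau h)\hat V_j(h).$$
We choose weights for which the lattice sum is exponentially close to an integral, for every $m$. Let $e_n(x)=x^ne^{-x}/n!$, and put
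$$w_\ell=\ell^{-2}\sum_n(\ell-|n-2\ell|)_+\,e_n,\qquad L=\left\lceil\frac{2\log N}{\log(1+\pi^2b^2)}\right\rceil .$$
For an integer constant $T$, set
$$\hat q_j(\tau)=1-\frac{\hat V_j[w_L,\tau]}{\hat V_j[w_{TL},\tau]},\qquad\hat r\in\operatorname*{arg\,min}_{\tau\in\mathcal I}|\hat q_2(\tau)-\hat q_1(1)|,\qquad\hat c=\frac{1-\hat r}{\hat r-a_*}.$$
If a denominator $\hat V_j[w_{TL},\tau]$ vanishes, set $\hat c=0$.

### 4.2 Main results

For $N\ge16$, define
$$r_N=\frac1{\sqrt N}\times\begin{cases}(\log N)^{1/2},&1<\alpha<2,\\(\log N)^{1/2}\log\log N,&\alpha=2,\\(\log N)^{\alpha-3/2},&\alpha>2.\end{cases}$$

**Theorem 4.1 (Upper bound).** *Suppose that Assumptions 1 and 2 hold, the graph is undirected and $m\in\mathcal M_\alpha$. If the constant $T$ is large enough, then*
$$\mathbb E(\hat c-c)^2\lesssim r_N^2+\mathbf 1_{\{\nu\ne0\}}\frac{(\log N)^\alpha}N .\tag{2}$$
*One value of $T$ serves all $\alpha$ in a given compact subset of $(1,\infty)$, so $\alpha$ need not be known.*

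Now fix an undirected graph satisfying Assumption 1, and a nonempty open interval $\mathcal C\subset[-\bar c,\bar c]$. Let
$$\mathcal R_N(\mathcal M)=\inf_{\tilde c}\sup\mathbb E(\tilde c-c)^2 .$$
The infimum is over all estimators. The supremum is over $c\in\mathcal C$, $m\in\mathcal M$ and Gaussian bases satisfying Assumption 2.

**Theorem 4.2 (Minimax rate).**

(i) *For every $\alpha>1$, we have $\mathcal R_N(\mathcal M_\alpha)\asymp r_N^2$ as $N\to\infty$. For any $\beta\in(0,1/2)$, this remains true for the shrinking class $\{m:|dm/dm_\alpha-1|\le N^{-\beta}\}$.*

(ii) *There is $\kappa>0$ such that $\mathcal R_N(\mathcal M_{\exp})\gtrsim N^{-1+\kappa}$ as $N\to\infty$.*

For $\alpha\ge3$, the second term in (2) is $O(r_N^2)$. In that range $r_N$ is therefore also the minimax rate over all Lévy bases satisfying Assumption 2.

**Corollary 4.3 (Unknown graph).** *In the setting of Theorem 4.1, suppose that $N\ge Cc^{-2}\log(dN)$. Compute $\hat c$ from the graph $\hat A$ obtained with $\delta=1/N$, and set $\hat c=0$ if $\hat A$ is not an undirected graph satisfying Assumption 1. Then (2) holds.*

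*Proof of Corollary 4.3.* Apply Theorem 3.1(i) with $\Phi(x)=M(1+x)^{1-\alpha}$ and with $2^{\alpha-1}M$ in place of $M$. The estimator is bounded, so the event $\{\hat A\ne A\}$ adds $O(1/N)$ to the risk. ∎

## 5 Conclusion and outlook

Not knowing the memory changes the number of observations needed to recover the graph only by a constant factor. For the network effect it costs a power of $\log N$ under polynomial memory, and at least a power of $N$ under exponential memory.

Some questions remain open. The constants in Theorem 3.1(i) come from a compactness argument and are not explicit. For noise with jumps and $\alpha<3$, our upper and lower bounds for $c$ differ by a power of $\log N$. We have not determined the best exponent in Theorem 4.2(ii), or how the minimax risk for $c$ depends on the graph.

## Appendix A Proofs

### A.1 Preliminaries

Let $\mu(d\theta,du)=\theta\,m(d\theta)du$. For a deterministic $\mathbb R^d$-valued kernel $g$, write $I(g)=\int g^\top d(\Lambda-\mathbb E\Lambda)$. Assumption 2 gives $v^\top\Sigma v\le M\|v\|_1^2$. Expanding the Lévy–Khintchine formula therefore yields
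$$\log\mathbb Ee^{I(g)}\le C\int\|g\|_1^2\,d\mu\qquad\text{if }\sup\|g\|_1\le1/C.\tag{3}$$
For $\xi_t=I(g_t)$ and a symmetric matrix $W$, the fourth-order moment–cumulant formula gives
$$\operatorname{var}(\xi^\top W\xi)=2\operatorname{tr}\{(W\operatorname{cov}\xi)^2\}+\iint\Big(\sum_{t,t'}W_{tt'}\,g_t^\top x\,g_{t'}^\top x\Big)^2\nu(dx)\,d\mu .\tag{4}$$

With respect to $d\omega/2\pi$ on $[-\pi,\pi]$, the sequence $\varphi(k|h|)$ has spectral density
$$f_k(\omega)=\int\mathcal P(\theta k,\omega)\,m(d\theta),\qquad\mathcal P(\theta,\omega)=\frac{\sinh\theta}{\cosh\theta-\cos\omega}.$$
We write $\mathbf T(f)$ for the Toeplitz matrix, of the appropriate size, with symbol $f$.

**Lemma A.1.** *For $k\in[b,2]$, we have $|\log(f_k/f_1)|\le|\log k|$ and $f_k(\omega)\lesssim S(1/|\omega|)$. If $m=m_\alpha$ or $m\in\mathcal M_{\exp}$, then $f_k(\omega)\asymp S(1/|\omega|)$.*

*Proof.* Since $\tanh(\theta/2)\le\mathcal P\le\coth(\theta/2)$,
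$$|\theta\,\partial_\theta\log\mathcal P|=\theta|\coth\theta-\mathcal P|\le\theta/\sinh\theta\le1 .$$
This proves the first claim. Next, $\mathcal P\asymp\theta'/(\theta'^2+\omega^2)$ with $\theta'=\min(\theta,1)$. Hence $\mathcal P\lesssim1+\min(1/\theta,1/|\omega|)$. The second claim follows because $\int_0^x\varphi\asymp\int\min(1/\theta,x)\,m(d\theta)$.

For $m_\alpha$, the same approximation gives $f_1(\omega)\gtrsim1+\int_{\min(|\omega|,1)}^1\theta^{\alpha-3}d\theta\asymp S(1/|\omega|)$. For $m\in\mathcal M_{\exp}$, both $f_1$ and $S$ are of order one. ∎

### A.2 Proof of Theorem 3.1

The first lemma gives exponential concentration with no condition on the memory.

**Lemma A.2.** *Let $Y_t=\sum_{l=0}^{q-1}v_l^\top(X_{t-l}-X_{t-l-1})$ with $\|v_l\|_1\le2$, and suppose that $n\ge q$. With probability at least $1-2e^{-K/32}$, the median over $i\le K$ of $n^{-1}\sum_{t\in\mathcal B_i}Y_t^2$ is within $C_qn^{-1/2}$ of $\sigma^2=\operatorname{var}Y_t$. The constant $C_q$ does not depend on $m$.*

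*Proof.* Constants here may depend on $q$. At $r=t-u$, the matrix kernel of $X_t-X_{t-1}$ has $\|\cdot\|_\infty$ norm at most $e^{-b\theta r}$ for $0\le r<1$, and at most $2\min(\theta,1)e^{-b\theta(r-1)}$ for $r\ge1$. The $\ell^1$ norm $G(\theta,r)$ of the kernel of $Y_t$ therefore satisfies
$$\sum_{t\in\mathbb Z}G(\theta,t+r)\le C,\qquad\int G\,d\mu\le C,\qquad G(\theta,r)\le C\theta e^{-b\theta r/2}\quad(r\ge2q).\tag{5}$$

Let $\mathbf Y_i=(Y_t)_{t\in\mathcal B_i}$. The first two bounds in (5) give $\sum_{t'}|\operatorname{cov}(Y_t,Y_{t'})|\le C$. By Minkowski's inequality they also bound the last term of (4), for $W=I$, by $C\int\sum_{t\in\mathcal B_i}G(\theta,t-u)\,d\mu\le Cn$. Hence
$$\operatorname{var}\|\mathbf Y_i\|_2^2\le Cn.\tag{6}$$

Write $\mathbf Y_i=\mathbf Y_i'+\mathbf Y_i''$, where $\mathbf Y_i'$ is the integral over $u>3n(i-1)$. The vectors $\mathbf Y_i'$ are independent.

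To control the remainders, fix $0\le j<n$ and signs $\epsilon_i$. The kernel of $n\sum_i\epsilon_iY''_{3ni-j}$ vanishes for $u>3nK$. For other $u$, the distances $3ni-j-u$ that contribute form a progression with step $3n$. Its first term is at least $2n+u_-$, where $u_-=\max(-u,0)$. By (5), the $\ell^1$ norm of this kernel is at most
$$Cn\theta\,\frac{e^{-b\theta(2n+u_-)/2}}{1-e^{-3b\theta n/2}}\le Ce^{-b\theta(n+u_-)/2}.$$
The integral of its square against $\mu$ is at most $C\int(nK\theta+1)e^{-b\theta n}m(d\theta)\le CK$.

Now $\sum_i\|\mathbf Y_i''\|_1$ is the average over $j$ of $\max_\epsilon n\sum_i\epsilon_iY''_{3ni-j}$. Jensen's inequality and (3) give, for a small constant $\lambda>0$,
$$\mathbb E\exp\Big(\lambda\sum_{i\le K}\|\mathbf Y''_i\|_1\Big)\le2^Ke^{CK}.$$
Thus $\sum_i\|\mathbf Y_i''\|_1\le C'K$ with probability at least $1-e^{-K}$. On this event, at most $K/8$ blocks have $\|\mathbf Y_i''\|_1>8C'$. The same argument for a single block, together with stationarity, gives $\mathbb E\|\mathbf Y_i''\|_1\le C$.

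We use the inequality $|\|x+y\|_2^2-\|x\|_2^2|\le\|y\|_1(2\|x\|_2+\|y\|_1)$. With (6) and Markov's inequality, it shows that for $C''$ large each event
$$\big|\|\mathbf Y_i'\|_2^2-n\sigma^2\big|\le C''\sqrt n$$
has probability at least $7/8$. By Hoeffding's inequality, at most $K/4$ of these independent events fail, except with probability $e^{-K/32}$. At least $5K/8$ blocks then satisfy both requirements. For these blocks the same inequality gives $|\|\mathbf Y_i\|_2^2-n\sigma^2|\le C\sqrt n$. ∎

We next construct the table of polynomials. Let $\varrho=(1+\bar c)/2$ and $\mathbb D=\{z:|z-1|\le\varrho\}$. Choose a closed disc in the open right half-plane that contains $\mathbb D/(1+c)$ for all $|c|\le\bar c$. Let $E$ be this disc in case (D), and its intersection with $\mathbb R$ in case (U).

Let $\mathcal F$ be the set of Laplace transforms $f$ of sub-probability measures on $(0,\infty)$ with $f(x)\le\Phi(bx)$ for $x>0$ and $f(1)\ge M^{-2}$. In case (D), we also require $f(x)\ge M^{-1}(1+2x)^{-1}$. Since $\varphi(2)\ge\varphi(1)^2$, the function $\varphi((1+c)\,\cdot)$ belongs to $\mathcal F$.

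**Lemma A.3.** *For every $\eta>0$, there are $J\in\mathbb N$, $\varepsilon_0>0$ and a map $y\mapsto p_y$ from $\mathbb R^J$ to a finite set of polynomials in $J$ variables, with the following property. If $f\in\mathcal F$ and, for all $1\le h\le J$,*
$$|y_h-f(h)|\le\varepsilon_0,\qquad\|g_h-f(h\,\cdot)\|_{C^1(E)}\le\varepsilon_0,$$
*where $g_h$ is analytic near $E$, then $\sup_E\big|\frac d{dz}p_y(g_1,\dots,g_J)-1\big|\le\eta$.*

*Proof.* We first show that each $f\in\mathcal F$ admits a polynomial $p$ in finitely many variables such that
$$\sup_{z\in E}\Big|\frac d{dz}p(f(z),f(2z),\dots)-1\Big|<\eta/2.\tag{7}$$
In case (U), $f'<0$ on $E$. It suffices to approximate $f^{-1}$ in $C^1(f(E))$, by the Weierstrass theorem.

In case (D), let $m_f$ be the measure of $f$. Take a slightly larger closed disc $E'$ inside a sector $|\arg z|<\beta<\pi/2$. For $\lambda>0$, put
$$Q(z)=\sum_{h\ge1}e^{-\lambda h}f(hz)=\int\frac{m_f(d\theta)}{e^{\lambda+\theta z}-1},\qquad Q_0(z)=\int\frac{m_f(d\theta)}{\lambda+\theta z}.$$
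The function $(e^w-1)^{-1}-w^{-1}$ is bounded on the sector. By Cauchy's estimate, $Q-Q_0$ is Lipschitz on $E'$, uniformly in $\lambda$.

For distinct $z,z'\in E'$,
$$\frac{Q_0(z)-Q_0(z')}{z'-z}=\int\frac{\theta\,m_f(d\theta)}{(\lambda+\theta z)(\lambda+\theta z')}.$$
As $\theta$ varies, the argument of the integrand stays in an interval of length at most $2\beta<\pi$. The modulus of the integral is therefore at least a constant times $\int\theta(\lambda+\theta)^{-2}m_f(d\theta)$. As $\lambda\downarrow0$, this increases to $\int\theta^{-1}m_f(d\theta)=\int_0^\infty f=\infty$.

Hence $|Q(z)-Q(z')|\ge|z-z'|$ on $E'$ for small $\lambda$. A sufficiently long partial sum of the series for $Q$ is then injective on $E'$. Its inverse is analytic on a simply connected domain, so Runge's theorem gives (7).

It remains to make the choice finite. By Helly's theorem, $\mathcal F$ is compact under locally uniform convergence on the right half-plane. Here the condition $\Phi\to0$ excludes an atom at zero in the limit. By uniqueness in the Hausdorff moment problem, $f$ is determined by $(f(h))_{h\ge1}$. The topology is therefore induced by the metric $\sum_h2^{-h}|f(h)-\tilde f(h)|$.

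For fixed $p$, condition (7) is open in $f$. Choose a finite cover of $\mathcal F$ by such open sets, and $\ell>0$ such that every ball of radius $\ell$ lies in one of them. Take $J$ large enough to include all variables used and to make $2^{-J}<\ell/2$. Take a finite $\ell/8$-net of $\mathcal F$ for the seminorm $\max_{h\le J}|f(h)|$.

Given $y$, select the nearest net point, and let $p_y$ be a polynomial of the cover that satisfies (7) on its $\ell$-ball. If $\varepsilon_0\le\ell/8$, this ball contains $f$. There are finitely many polynomials, so decreasing $\varepsilon_0$ allows us to replace $f(h\,\cdot)$ by $g_h$ at a cost of $\eta/2$. ∎

*Proof of Theorem 3.1(i).* Put $\vartheta=\bar c/\varrho<1$. If $g$ is analytic near $\mathbb D$, then
$$g(B)=\sum_{l\ge0}g_lc^lP^l,\qquad|g_l|\le\varrho^{-l}\sup_{\mathbb D}|g|,\qquad\|g(B)\|_\infty\le\frac{\sup_{\mathbb D}|g|}{1-\vartheta}.\tag{8}$$

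*Choice of constants.* Fix a small $\eta$, depending only on $s$ and $\bar c$, and apply Lemma A.3. Note that $|\psi_h(z)-\varphi(hz)|\le3\Phi(H\operatorname{Re}z)$ and $\varphi(0)=1$. Put $\rho_h=\psi_h/\psi_0$ and $f=\varphi((1+c)\,\cdot)$. We can choose $H$, uniformly over the class, so that
$$\|\psi_0(B)-I\|_\infty\le\tfrac14,\qquad\sup_{\mathbb D}|\rho_h|\le6,\qquad\|\rho_h((1+c)\,\cdot)-f(h\,\cdot)\|_{C^1(E)}\le\tfrac{\varepsilon_0}2 .\tag{9}$$
The matrices $R_h=\rho_h(B)$ satisfy $R_hD_0=D_h$ and $\|R_h\|_\infty\le C_0:=6/(1-\vartheta)$.

By Lemma A.2 and a union bound, with probability at least $1-\delta$,
$$\max_h\|\hat D_h-D_h\|_{\max}\le\varepsilon:=C\sqrt{K/N}.$$
We work on this event, and choose $C_1$ so that the tolerance in Step 2 equals $(C_0+1)\varepsilon$.

*Error in Step 2.* Let $r^\top$ be row $i$ of $R_h$, and let $(r+x)^\top$ be its estimate. The true row is feasible. Hence $\|r+x\|_1\le\|r\|_1\le C_0$ and $\|x^\top D_0\|_{\max}\le2(C_0+1)\varepsilon$.

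Put $x'=\psi_0(B)^\top x$. Then $\|x'-x\|_1\le\|x\|_1/4$, and
$$\|x'\|_2^2\lesssim x'^\top\Gamma x'=x^\top D_0x'\lesssim\varepsilon\|x\|_1 .$$
Let $\mathcal N$ be the union of the supports of row $i$ of $I,P,\dots,P^l$, so that $|\mathcal N|\le(s+1)^l$. By (8), $\|r_{\mathcal N^c}\|_1\lesssim|c|\vartheta^l$. The inequality $\|r+x\|_1\le\|r\|_1$ implies
$$\|x\|_1\le2\|x_{\mathcal N}\|_1+2\|r_{\mathcal N^c}\|_1\le2|\mathcal N|^{1/2}\|x'\|_2+\tfrac12\|x\|_1+C|c|\vartheta^l .$$
Combining the last two displays gives $\|x\|_1\lesssim(s+1)^l\varepsilon+|c|\vartheta^l$.

Given $\eta_1>0$, choose first $l$ and then the constant in the condition on $N$. This yields
$$\max_{1\le h\le J}\|\hat R_h-R_h\|_\infty\le\eta_1|c|.\tag{10}$$

*Error in Step 3.* We have $R_h\mathbf 1=\rho_h(1+c)\mathbf 1$ and $1\in E$. For $\eta_1\le\varepsilon_0/2$, (9) and (10) thus give $|y_h-f(h)|\le\varepsilon_0$. Define
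$$g(z)=p_y(\rho_1(z),\dots,\rho_J(z))-\frac z{1+c}.$$
By Lemma A.3, $|g'|\le\eta/b$ on $\mathbb D$ in case (D), and on $\mathbb D\cap\mathbb R$ in case (U). In both cases,
$$\|g(B)-g(1)I\|_{\max}\le C(s,\bar c)\,\eta|c| .$$
In case (D), this follows from the series (8) for $g-g(1)$. In case (U), it follows from the spectral theorem, because conjugation by $\operatorname{diag}(n_i^{1/2})$ makes $B$ symmetric, with spectrum in $[1-|c|,1+|c|]$.

The finitely many polynomials are Lipschitz on tuples of matrices with $\|\cdot\|_\infty\le C_0$. By (10), $\|\hat B-p_y(R_1,\dots,R_J)\|_\infty\lesssim\eta_1|c|$. Choosing first $\eta$ and then $\eta_1$ small gives
$$\max_{i\ne j}\Big|\hat B_{ij}-\frac{cP_{ij}}{1+c}\Big|<\frac{|c|}{8s}.$$

*Step 4.* The nonzero entries in row $i$ of $cP/(1+c)$ have a common modulus $\beta_i\ge|c|/(2s)$. The estimated moduli therefore lie in $(3\beta_i/4,5\beta_i/4)$ at edges, and are below $\beta_i/4$ at non-edges. The threshold separates these two groups. ∎

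*Proof of Theorem 3.1(ii).* Start from a perfect matching. Form $d/2-1$ alternatives by exchanging partners between its first edge and one other edge. For each graph take centred Gaussian noise with $\Sigma=2B$, so that $\Gamma=I$.

An alternative differs from the initial model only on four nodes, and these are independent of the rest. By Lemma A.1, under either model the covariance matrix of the observations at these nodes lies between $1-|c|$ and $(1-|c|)^{-1}$ times $I_4\otimes\mathbf T(f_1)$. The Kullback–Leibler divergence is therefore at most $Cc^2N$. Fano's inequality bounds the maximal error probability below by
$$1-\frac{Cc^2N+\log2}{\log(d/2-1)},$$
which proves the claim. ∎

### A.3 Proof of Theorem 4.1

Since $\hat c$ is bounded, we may assume that $N$ is large. Fix $j\in\{1,2\}$ and drop it from the notation. The statistic $\hat q$ is scale invariant, so we normalise $\operatorname{var}(v^\top X_0)=1$. Then $v^\top\Sigma v=2k$, and $\kappa_4:=\int(v^\top x)^4\nu(dx)\lesssim\mathbf 1_{\{\nu\ne0\}}$.

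Call $w=\sum_{n=L}^{3TL}\beta_ne_n$ *admissible* if the sequence $(\beta_n)$, extended by zero, has total variation $O(1/L)$. Put
$$V[w,\tau]=\int_0^\infty w(x)\{1-\varphi(kx/\tau)\}\,dx,\qquad\sigma_N^2=\frac1N\Big(\frac{S(L)^2}L+\mathbf 1_{\{\nu\ne0\}}L^{2-\alpha}\Big).$$

**Lemma A.4.** *For admissible $w$, uniformly in $\tau\in\mathcal I$,*
$$\mathbb E(\hat V[w,\tau]-V[w,\tau])^2\lesssim\begin{cases}\sigma_N^2,&\text{if }\int w=0,\\L^{\alpha-1}\sigma_N^2,&\text{in general.}\end{cases}$$

*Proof.* Let $p_h=\tau w(\tau h)$. Poisson summation gives, for $n\ge L$ and uniformly in $\theta\ge0$,
$$\sum_{h\ge1}\tau e_n(\tau h)e^{-\theta h}=\sum_{l\in\mathbb Z}\Big(1+\frac{\theta+2\pi il}\tau\Big)^{-n-1}=(1+\theta/\tau)^{-n-1}+O(1/N).\tag{11}$$
Indeed, term $l$ has modulus at most $(1+\pi^2b^2l^2)^{-(n+1)/2}$.

We have $\sum|\beta_n|\lesssim1$, $xe_n=(n+1)e_{n+1}$ and $e_n'=e_{n-1}-e_n$. With (11), these give
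$$\sum_h|p_h|h^i\lesssim L^i\quad(0\le i\le3),\qquad\sum_{h\ge0}|p_{h+1}-p_h|\lesssim1/L.\tag{12}$$

*Bias.* Since $1-\varphi(kh)=\frac12\sum_l(h-|l|)_+\operatorname{cov}(Y_l,Y_0)$, we have $\mathbb E\hat V(h)=1-\varphi(kh)+O(h^3/N)$. By (11) and (12), the bias of $\hat V[w,\tau]$ is $O(L^3/N)$.

*Gaussian term.* Write $\hat V[w,\tau]=N^{-1}Y^\top\mathbf T(W)Y$, where the symbol $W$ has Fourier coefficients $W_l=\frac12\sum_hp_h(h-|l|)_+$. By (12), $|W_l|\lesssim L$ and $\sum|l|W_l^2\lesssim L^4$.

The increments have spectral density $f_Y=2(1-\cos\omega)f_k$, which is bounded by Lemma A.1. Moreover,
$$Wf_Y=\Xi f_k,\qquad\Xi(\omega)=\sum_hp_h(1-\cos h\omega).$$
Let $\Pi$ be the projection of $\ell^2(\mathbb Z)$ onto the coordinates $1,\dots,N$, and regard symbols as convolution operators. Then $\mathbf T(Wf_Y)-\mathbf T(W)\mathbf T(f_Y)=\Pi W(I-\Pi)f_Y\Pi$. Its squared Frobenius norm is at most $(\sup f_Y)^2\sum|l|W_l^2$. The first term of (4) is therefore at most
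$$2\|\mathbf T(W)\mathbf T(f_Y)\|_F^2\lesssim N\int\Xi^2f_k^2+L^4 .$$

By (12), Lemma A.1 and the concavity of $S$,
$$|\Xi(\omega)|\lesssim\min\{(L\omega)^2,1\},\qquad f_k(\omega)\lesssim S(L)\max\{1,(L|\omega|)^{-1}\}.$$
Hence $\int\Xi^2f_k^2\le\sup(\Xi^2f_k)\int f_k\lesssim S(L)$. If $\int w=0$, then $\sum p_h=O(1/N)$, and summation by parts also gives $|\Xi(\omega)|\lesssim(L|\omega|)^{-1}$. In that case $\int\Xi^2f_k^2\lesssim S(L)^2/L$.

*Jump term.* The kernel of $Y_t$ is $y_tv$, where $y_t=z_t-z_{t-1}$ and $z_t=e^{-\theta k(t-u)}\mathbf 1_{\{t\ge u\}}$. We have $\sum|y_t|\le2$ and
$$\sum_{t,t'\in\mathbb Z}W_{t-t'}y_ty_{t'}=\frac12\sum_hp_h\sum_t(z_{t+h}-z_t)^2=g(\theta)\sum_tz_t^2,$$
where $g(\theta)=\sum_hp_h(1-e^{-\theta kh})$.

For $0<u\le N$, restricting the sum on the left to $1\le t,t'\le N$ changes it by $O(Le^{-\theta k(N-u)})$. For $u\le0$ the restricted sum is $O(Le^{-\theta k|u|})$, and for $u>N$ it vanishes. The squares of these errors have $\mu$-integral $O(L^2)$.

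Direct integration gives $\int_0^N(\sum_tz_t^2)^2du=N\coth(\theta k)/(4\theta k)$. By (12), $|g(\theta)|\lesssim\min(L\theta,1)$. The second term of (4) is thus at most a constant times
$$\kappa_4\Big(N\int g^2\coth(\theta k)\,dm+L^2\Big)\lesssim\kappa_4\Big(NL\int|g|\,dm+L^2\Big).$$
In general $\int|g|\,dm\lesssim1$. If $\int w=0$, then (11) gives
$$\int|g|\,dm\lesssim\int(1+\theta k/\tau)^{-L-1}dm+\frac1N=\int e_L(x)\varphi(kx/\tau)\,dx+\frac1N\lesssim L^{1-\alpha}.$$
Divide the variance bounds by $N^2$ and use $S(L)\gtrsim L^{2-\alpha}$. The remainders are $O(L^6/N^2)=o(\sigma_N^2)$, and the lemma follows. ∎

*Proof of Theorem 4.1.* We first make Lemma A.4 uniform in $\tau$. For $w=w_L$ or $w=w_{TL}$, the function $\tilde w=(xw)'$ has coefficients $\beta_n+n(\beta_n-\beta_{n-1})$. It is admissible, because the absolute second differences of the triangular sequence $(\beta_n)$ sum to $O(L^{-2})$. Also $\int\tilde w=0$.

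Both $\hat V$ and $V$ satisfy $\partial_\tau V[w,\tau]=\tau^{-1}V[\tilde w,\tau]$. Since $\sup_{\mathcal I}|\xi|\le|\xi(1)|+\int_{\mathcal I}|\xi'|$ for any smooth $\xi$, we obtain
$$\mathbb E\sup_\tau\big|(\hat V-V)[w_{TL}-w_L,\tau]\big|^2\lesssim\sigma_N^2,\qquad\mathbb E\sup_\tau\big|(\hat V-V)[w_{TL},\tau]\big|^2\lesssim L^{\alpha-1}\sigma_N^2.\tag{13}$$

Let $F_\ell(k)=\int w_\ell(x)\varphi(kx)\,dx$. The population version of $\hat q_j(\tau)$ is $q(k_j/\tau)$, where
$$q=\frac{F_L-F_{TL}}{1-F_{TL}}.$$
By convexity, for every $C>1$,
$$\frac{\varphi(x)-\varphi(Cx)}{Cx}\le-\varphi'(x)\le\frac{2\varphi(x/2)}x .$$
Hence $-\varphi'(x)\lesssim x^{-\alpha}$ for $x>0$. Taking $C$ large gives the reverse bound for $x\ge1$. It follows that $F_\ell\asymp-F_\ell'\asymp\ell^{1-\alpha}$ on $[b^2/2,4/b]$ for large $\ell$. The constants do not depend on $T$ and are locally uniform in $\alpha$.

Fix $T$ large. On this interval, for large $N$,
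$$|q|\lesssim L^{1-\alpha},\qquad-q'\ge\tfrac12|F_L'|-|F_{TL}'|\gtrsim L^{1-\alpha},\qquad1-F_{TL}\ge\tfrac12.\tag{14}$$

Let $\mathcal G$ be the event that $\hat V_j[w_{TL},\tau]\ge1/4$ for both $j$ and all $\tau\in\mathcal I$. By (13), $\mathbb P(\mathcal G^c)\lesssim L^{\alpha-1}\sigma_N^2$. On $\mathcal G$,
$$\hat q_j(\tau)-q(k_j/\tau)=\frac{(\hat V_j-V_j)[w_{TL}-w_L,\tau]-q(k_j/\tau)\,(\hat V_j-V_j)[w_{TL},\tau]}{\hat V_j[w_{TL},\tau]}.$$
Let $\varepsilon$ be the supremum of the modulus of this difference over $j$ and $\tau$. By (13) and (14), $\mathbb E(\varepsilon^2\mathbf 1_{\mathcal G})\lesssim\sigma_N^2$.

Since $k_2/r=k_1$, the definition of $\hat r$ gives $|q(k_2/\hat r)-q(k_2/r)|\le4\varepsilon$. By (14), $|\hat c-c|\lesssim|\hat r-r|\lesssim L^{\alpha-1}\varepsilon$ on $\mathcal G$. Therefore
$$\mathbb E(\hat c-c)^2\lesssim L^{2\alpha-2}\sigma_N^2=\frac{S(L)^2L^{2\alpha-3}+\mathbf 1_{\{\nu\ne0\}}L^\alpha}N .$$
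Finally, $S(L)$ has order $L^{2-\alpha}$, $\log L$ or $1$ in the three ranges of $\alpha$. So, whenever $L\asymp\log N$,
$$r_N^2\asymp S(L)^2L^{2\alpha-3}/N.\tag{15}$$
This proves (2). ∎

### A.4 Proof of Theorem 4.2

In this section $L$ is a large integer to be chosen. The next lemma shows that one small perturbation of $m$ can absorb prescribed changes in the early autocovariances of all eigendirections.

**Lemma A.5.** *Let $k_1,\dots,k_{d'}\in[b,2]$ satisfy $|hk_i-lk_j|\ge c_0h^{-2}$ for some $c_0>0$, all $i\ne j$ and all integers $h,l\ge1$. Let $\mathcal X=\{hk_j:h\in\mathbb N_0,\ j\le d'\}\cap[0,4L]$. There is a constant $C_*>0$ such that the following holds for large $L$.*

*Given real numbers $(y_x)_{x\in\mathcal X}$ with $|y_x|\le1$, and $y_x=0$ for $x>2L$, there is a real function $u$ supported in $[2,\infty)$ whose Laplace transform $U$ satisfies*
$$U(x)=y_x\quad(x\in\mathcal X),\qquad|U(x)|\le e^{-x}\quad(x\ge4L),$$
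*and $|u(\theta)|\le e^{C_*L}e^{-2\theta}$.*

*Proof.* Let $n=|\mathcal X|\asymp L$. An interval of length $2\ell$ contains at most $d'(1+2\ell/b)$ points of $\mathcal X$. For $i\ge2d'$, the $i$th nearest neighbour of $x\in\mathcal X$ is therefore at distance at least $bi/(4d')$. All distances between distinct points are $\gtrsim L^{-2}$. By Stirling's formula,
$$\prod_{x'\ne x}|x-x'|\ge L^ne^{-CL}.$$

For $\theta_0\ge2$, define
$$U(z)=\sum_{x\in\mathcal X}y_xe^{-\theta_0(z-x)}\Big(\frac{x+5L}{z+5L}\Big)^{n+1}\prod_{x'\ne x}\frac{z-x'}{x-x'}.$$
This function takes the prescribed values. For $\operatorname{Re}z\ge-2$, $L\ge4$ and $x'\in\mathcal X$, we have $|z-x'|\le|z+5L|$. On this half-plane, therefore,
$$|U(z)|\le e^{C_2L}e^{-\theta_0(\operatorname{Re}z-2L)}|z+5L|^{-2},\tag{16}$$
with $C_2>0$ independent of $\theta_0$. Take $\theta_0=C_2+2$. For real $z\ge4L$, the exponent in (16) is at most $C_2z/4-\theta_0z/2\le-z$.

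The function $e^{\theta_0z}U(z)$ is rational with real coefficients, vanishes at infinity and has its only pole at $-5L$. So $U$ is the Laplace transform of a real function $u$ supported in $[\theta_0,\infty)$. Inverting along $\operatorname{Re}z=-2$ and using (16) gives the bound on $u$. ∎

**Lemma A.6.** *Let $f>0$ be a spectral density with $f(\omega)/f(\omega')\lesssim1+|\omega'/\omega|^\gamma$ for some $\gamma\in(0,1)$. Let $\epsilon$ be an even function with $|\epsilon|\le1/2$. Consider $N+1$ consecutive observations of a centred stationary Gaussian sequence. The Kullback–Leibler divergence of their law under $f(1+\epsilon)$ from their law under $f$ is at most $C(N\int\epsilon^2+\sup\epsilon^2)$.*

*Proof.* The divergence is $\frac12\sum\{\lambda_i-\log(1+\lambda_i)\}\le\sum\lambda_i^2$. Here the $\lambda_i$ are the eigenvalues of multiplication by $\epsilon$, compressed to the polynomials in $e^{i\omega}$ of degree at most $N$ in $L^2(f\,d\omega/2\pi)$. If $(p_l)$ is an orthonormal basis of this space, then
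$$\sum\lambda_i^2\le\int\epsilon^2f\mathcal K,\qquad\mathcal K(\omega)=\sum_l|p_l(\omega)|^2=\sup_{\|p\|=1}|p(\omega)|^2 .$$
Represent $p$ as its convolution with the Dirichlet kernel and apply the Cauchy–Schwarz inequality. This gives
$$f(\omega)\mathcal K(\omega)\lesssim\int_{-\pi}^\pi\min(N^2,x^{-2})\frac{f(\omega)}{f(\omega+x)}\,dx\lesssim N\{1+(N|\omega|)^{-\gamma}\}.$$
Integrating separately over $|\omega|\le1/N$ and $|\omega|>1/N$ proves the lemma. ∎

*Proof of Theorem 4.2.* The upper bounds in (i) follow from Theorem 4.1. For the lower bounds we use the two-point method. If two parameter values differ by $\delta$, and the corresponding laws have Kullback–Leibler divergence at most $C$, then the minimax squared risk is at least $\delta^2e^{-C}/16$ (Tsybakov, 2009, Theorem 2.2).

*Reduction to independent series.* Put $D=\operatorname{diag}(n_i)$, and write $D^{1/2}PD^{-1/2}=O\operatorname{diag}(a_j)O^\top$ with $O$ orthogonal. For given $c$, let $k_j=1+ca_j$, and take centred Gaussian noise with
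$$\Sigma=2D^{-1/2}O\operatorname{diag}(k_j)O^\top D^{-1/2}.$$
Its eigenvalues lie in $[2b/s,4]$, so Assumption 2 holds. Also $\Gamma=D^{-1}$. By (1), the coordinates of $O^\top D^{1/2}X$ are independent series with autocovariances $\varphi(k_j|h|)$. This transformation does not depend on $c$ or $m$.

*The two hypotheses.* In part (i), let $m_0=m_\alpha$. In part (ii), let $m_0(d\theta)=e^{1-\theta}\mathbf 1_{\{\theta\ge1\}}d\theta$, with Laplace transform $e^{-x}/(1+x)$. Write $\varphi_0$ for the Laplace transform of $m_0$. In both cases the density of $m_0$ is $\gtrsim e^{-2\theta}$ on $[2,\infty)$.

If $a_i\ne a_j$, the ratio $(1+c'a_i)/(1+c'a_j)$ has nonzero derivative in $c'$. By the Borel–Cantelli lemma, for almost every $c'$ the distinct values among $k_j'=1+c'a_j$ satisfy the hypothesis of Lemma A.5. Fix such a $c'\in\mathcal C$, and let $c=c'+\delta$ for a small $\delta>0$. Put
$$\zeta_j(x)=\varphi_0(k_jx)-\varphi_0(k_j'x)=O(\delta).$$

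Let $\chi$ be a smooth function that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Lemma A.5, scaled by $C\delta$, gives a function $u$ with
$$U(k_j'h)=\{1-\chi(h/L)\}\zeta_j(h)\qquad\text{whenever }k_j'h\le4L.$$
In particular $\int u=U(0)=0$. The measure $m_1=m_0+u\,d\theta$ satisfies
$$|dm_1/dm_0-1|\lesssim\delta e^{C_*L}.\tag{17}$$
If the left side is at most $1/2$, then $m_1$ is a probability measure in $\mathcal M_\alpha$ in part (i), and in $\mathcal M_{\exp}$ in part (ii).

We compare $(c',m_1)$ with $(c,m_0)$. For series $j$, the difference of the autocovariances at lag $h\ge0$ is
$$U(k_j'h)-\zeta_j(h)=-\chi(h/L)\zeta_j(h)+U(k_j'h)\mathbf 1_{\{k_j'h>4L\}}.\tag{18}$$
Thus the two models agree exactly up to lag $L/2$. The last term in (18) has absolute sum $O(\delta e^{-4L})$.

Let $\epsilon_j$ be the relative difference of the two spectral densities. These densities are continuous away from zero. By Abel summation, their difference at $\omega\ne0$ equals the Fourier series of (18) whenever that series converges. By Lemma A.1, the densities under $m_0$ have order $S(1/|\omega|)$, where $S$ is computed from $\varphi_0$. They satisfy the hypothesis of Lemma A.6, with $\gamma=\max(2-\alpha,1/2)$ in part (i) and with any $\gamma$ in part (ii).

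*Part (i).* We have $|\zeta_j^{(i)}(x)|\lesssim\delta(1+x)^{1-\alpha-i}$ for $i=0,1,2$. Let $\Delta(\omega)$ be the Fourier series of $\chi(|h|/L)\zeta_j(|h|)$, which converges for $\omega\ne0$.

For $|\omega|\ge1/L$, sum by parts twice. For $|\omega|\le1/L$, bound the terms with $|h|\le1/|\omega|$ absolutely, and sum the others by parts once. This gives
$$|\Delta(\omega)|\lesssim\begin{cases}\delta L^{-\alpha}\omega^{-2},&|\omega|\ge1/L,\\[2pt]\delta\int_{L/2}^{1/|\omega|}y^{1-\alpha}dy,&|\omega|\le1/L.\end{cases}$$
Put $\lambda=L^{2-\alpha}/S(L)$. Then $\lambda\lesssim1$, and $\lambda\asymp1$ when $\alpha<2$. Divide by $S(1/|\omega|)$, which is at least $S(L)\min\{1,(L|\omega|)^{-1}\}$. We obtain $\sup|\epsilon_j|\lesssim\delta$ and
$$|\epsilon_j(\omega)|\lesssim\delta\lambda\times\begin{cases}(L|\omega|)^{-1},&|\omega|\ge1/L,\\\log\{2/(L|\omega|)\},&|\omega|\le1/L.\end{cases}$$
The term $O(\delta e^{-4L})$ is absorbed in these bounds. Hence $\int\epsilon_j^2\lesssim\delta^2\lambda^2/L$. By Lemma A.6, the total divergence is at most
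$$C\delta^2\Big(\frac N{S(L)^2L^{2\alpha-3}}+1\Big).$$
Take $\delta=r_N$ and $L=\lfloor(1/2-\beta)\log N/(2C_*)\rfloor$. By (15), the divergence is bounded. By (17), $|dm_1/dm_0-1|\le N^{-\beta}$ for large $N$. This proves (i).

*Part (ii).* Now $|\zeta_j(h)|\lesssim\delta e^{-bh}$, and the spectral densities are of order one. By (18), $\sup|\epsilon_j|\lesssim\delta e^{-bL/2}$. The divergence is therefore $O(N\delta^2e^{-bL})$.

Take $L=\lceil\log N/(2C_*+b)\rceil$ and $\delta=\eta e^{-C_*L}$, with $\eta$ small enough that the left side of (17) is at most $1/2$. The divergence is bounded, and $\delta^2\asymp N^{-1+\kappa}$ with $\kappa=b/(2C_*+b)$. This proves (ii). ∎
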